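# Model averaging reaches exact fairness for any number of classes and constraints

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Related work · 3 Background · 4 Multiclass SearchFair with averaging · 5 Theoretical analysis · 6 Limitations and extensions · 7 Conclusion · References · Appendix

## 1 INTRODUCTION

Many automated decisions, such as a triage level or a credit tier, have more than two outcomes. **Group fairness** asks that every outcome be equally frequent in the groups being compared. In **decentralized learning** there may also be many comparisons, since each client can require the shared model to be fair on its own population.

Labiad [12] gives two decentralized algorithms for two classes and one constraint. D-SearchFair retrains the model at each step of a bisection on a fairness multiplier. Its averaging variant trains only two models and searches the segment between them. Both depend on the intermediate value theorem.

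**Motivation** We ask whether averaging still contains an exactly fair model when there are $q$ classes and $r$ constraints. There are now $r(q-1)$ equations, so a sign change is no longer enough. The usual replacement is an argument of Borsuk–Ulam type based on permuting the classes. But this symmetry alone does not force a root when $r=2$ and $q$ is not a prime power, for example with six or ten classes [4]. Post-processing methods avoid topology, but their fairness guarantees need a well-calibrated predictor of group membership.

**Contributions** The answer is yes, for every $q$ and every $r$.

- Take any multiclass linear model and any $r$ binary correction models. Some class-wise signed average of them satisfies all $r$ constraints exactly (Theorem 5.2). Generically, this average gives positive weight to the original model and is deterministic. The number $r$ of corrections is optimal.
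- The same existence theorem covers retraining when the classes are trained one-versus-rest. It also gives a mass partition theorem with no prime-power hypothesis (Corollary 5.3).
- If the models being averaged are good estimates, every fair average is nearly Bayes-optimal among fair classifiers (Theorem 5.6). Estimation error then affects only the accuracy.
- For one constraint, the fairness gap is the gradient of a potential, whatever the correction model. This gives a gossip algorithm with an explicit iteration bound, in which clients never have to agree on a sign (Theorem 5.7).

The main idea is that two classes with the same score behave like one class. Swapping them shows that a certain degree has the same parity for $q$ classes as for $q-1$. That degree is therefore always odd.

## 2 RELATED WORK

SearchFair is due to Lohaus, Perrot and von Luxburg [13]. Labiad [12] decentralizes it, introduces the averaging variant, and lists several groups and equalized odds among the cases not covered. The reductions approach [1] handles many constraints by returning a random mixture of classifiers.

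For multiclass demographic parity with the sensitive attribute available at prediction time, [7] and [15] shift the scores separately in each group. Without the attribute, [2] assumes a calibrated group predictor. Xian and Zhao [16] add linear combinations of predicted group memberships to the scores. Their classifiers have the same form as our averages, and their fairness guarantee requires multicalibration. The recent post-processing bound of Zhang et al. [17] is for a randomized classifier, and its fairness violation includes the $L^1$ error of the auxiliary models. We show that this form of classifier contains an exactly fair member without any calibration. Locating that member uses the true gaps, so it needs group labels during tuning.

Jo, Sohn and Lee [9] use the Borsuk–Ulam theorem to obtain fair binary linear classifiers. Our case $q=2$ is that classical argument, and we claim no novelty for it. For partitions into $q$ convex pieces, the direct equivariant arguments need $q$ to be a prime power [5, 10], and other values are reached by subdividing repeatedly [10, 14]. Avvakumov, Karasev and Skopenkov [4] construct permutation-equivariant sphere maps of degree zero for every $q$ that is not a prime power. To our knowledge, the induction by merging classes that avoids this obstruction is new.

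Our potential is a signed, nonconvex version of the one used for power diagrams [3] and in [7]. The analysis of its decentralized descent follows the standard pattern of [11].

## 3 BACKGROUND

There are $K$ clients. Their pooled population has features $X\in\mathbb R^d$ with law $P$, and labels $Y\in\{1,\dots,q\}$. Any fixed feature map is absorbed into $X$, which may in particular list the outputs of trained networks.

A model is a tuple $\theta=(\theta_1,\dots,\theta_q)$ of vectors in $\mathbb R^d$. Its prediction $H_\theta(x)$ maximizes $\theta_c\cdot x$ over $c$, with ties broken uniformly at random. We write $|\cdot|$ for the Euclidean norm, $u^\pm=\max(\pm u,0)$, and $\operatorname{osc}(z)=\max_c z_c-\min_c z_c$.

### 3.1 Fairness metrics

A constraint is a pair $(P_j,Q_j)$ of laws of $X$, each conditioned on an event of positive probability. It requires the prediction to have the same distribution under both. Examples are:

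- demographic parity among $G$ groups, with $r=G-1$;
- demographic parity between two groups at every client, with $r=K$;
- equalized odds between two groups, with $r=q$.

Let $\mu=(P_j-Q_j)_{j\le r}$. This is an $\mathbb R^r$-valued measure of total mass zero. The gap of class $c$ is

$$f_c(\theta)=\int \Pr(H_\theta(x)=c)\,d\mu(x)\in\mathbb R^r .$$

The model is **fair** if $f(\theta)=(f_1(\theta),\dots,f_q(\theta))=0$.

### 3.2 SearchFair and averaging

For two classes and one constraint, SearchFair minimizes $l+\lambda\tilde f+\beta\Omega$, where $l$ is the loss, $\tilde f$ a convex fairness surrogate and $\Omega$ a regularizer. It assumes two multipliers whose models $\theta_-,\theta_+$ have gaps of opposite signs, and bisects between the multipliers. The averaging variant [12, Algorithm 4] bisects the segment $[\theta_-,\theta_+]$ instead.

### 3.3 Gossip mean estimation

Clients communicate through a symmetric doubly stochastic matrix $W$ with $\omega=\|W-\mathbf 1\mathbf 1^T/K\|_2<1$. A gossip round multiplies their values by $W$. It preserves the mean and shrinks the Euclidean distance to consensus by a factor $\omega$ or better [6].

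### 3.4 Degree modulo two

Let $\Sigma$ be the unit sphere of a finite-dimensional normed space $Z$. A continuous map $G:\Sigma\to Z\setminus\{0\}$ has a degree modulo two, written $\deg_2G$. It is unchanged by homotopies that avoid $0$, by homeomorphisms of the sphere and by linear isomorphisms of the target. It vanishes if $G$ extends to the ball without zeros. When $\dim Z=1$, it equals $1$ exactly when the two values of $G$ have opposite signs.

**Lemma 3.1 (Degree under an involution)** *Let $\sigma$ be a linear isometry of $Z$ with $\sigma^2=\mathrm{id}$ and fixed subspace $Z^\sigma$. Suppose that $G$ commutes with $\sigma$. If $Z^\sigma=\{0\}$, then $\deg_2G=1$. Otherwise, $\deg_2G$ equals the degree modulo two of the restriction $\Sigma\cap Z^\sigma\to Z^\sigma\setminus\{0\}$.*

The first case is Borsuk's theorem and the second is its standard extension [8, Chapter II]. The appendix recalls the proof.

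## 4 MULTICLASS SEARCHFAIR WITH AVERAGING

### 4.1 Setup

Each class $c$ receives a row of weights $\lambda_c\in\mathbb R^r$. For $m\ge2$ classes, define

$$B_m=\Big\{\lambda\in([-1,1]^r)^m:\ \max_c\lambda_{cj}+\min_c\lambda_{cj}=0\ \text{ for all } j\Big\}.$$

Put $\|\lambda\|=\max_{c,j}|\lambda_{cj}|$ and $\partial B_m=\{\lambda\in B_m:\|\lambda\|=1\}$. The gaps lie in

$$Z_m=\Big\{z\in(\mathbb R^r)^m:\ \sum_cz_c=0\Big\}.$$

Subtracting the mean row maps $B_m$ homeomorphically onto the unit ball of $Z_m$ for the norm $\frac12\max_j\operatorname{osc}(z_{\cdot j})$. This map sends $\partial B_m$ to the unit sphere and commutes with permutations of the rows.

We center each column by its maximum and minimum so that **repeating a row sends $\partial B_{m-1}$ into $\partial B_m$**.

### 4.2 Assumptions

**Assumption 1 (Null boundaries)** *$P(u\cdot X=0)=0$ for every $u\ne0$.*

This is the linear form of the null-set condition in [12, 13]. It allows a constant feature.

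A *block* of $\theta$ is a maximal set of classes with the same vector $\theta_c$. The *cell* $R_C$ of a block $C$ is the set of $x$ where its score is strictly larger than that of every other block. Under Assumption 1 the cells cover almost every $x$, so

$$f_c(\theta)=\mu(R_C)/|C|\qquad\text{for }c\in C. \tag{1}$$

In particular, repeating a row of a model does not change whether it is fair.

**Assumption 2 (Class-wise boundary)** *The search family $\lambda\mapsto\theta(\lambda)$ is continuous on $B_q$. There is a continuous $\vartheta:[-1,1]^r\to\mathbb R^d$ such that $\theta_c(\lambda)=\vartheta(\lambda_c)$ for all $c$ and all $\lambda\in\partial B_q$.*

**Assumption 3 (Bracket)** *No model $\theta(\lambda)$ with $\lambda\in\partial B_q$ is fair.*

For $q=2$ and $r=1$, the two boundary models have opposite gaps, so Assumption 3 is the usual bracket. We need it only to place the root in the interior.

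### 4.3 Example search families

**Example 1: Averaging.** Fix a base model $\theta^0$ and corrections $w_1,\dots,w_r\in\mathbb R^d$, and set

$$\theta_c(\lambda)=(1-\|\lambda\|)\,\theta^0_c+\sum_{j=1}^r\lambda_{cj}w_j. \tag{2}$$

Assumption 2 holds with $\vartheta(u)=\sum_ju_jw_j$. The corrections are arbitrary. A natural choice for $w_j$ is a binary model trained to distinguish $P_j$ from $Q_j$, which makes $r+1$ training runs in total.

For $q=2$ and $r=1$ we have $\lambda=(t,-t)$. Taking $\theta_1^0-\theta_2^0=\theta_-$ and $w_1=\theta_+/2$, the values $t\in[0,1]$ give exactly the segment of [12].

For this family we sometimes add a condition that is generic when $d>r$.

**Assumption 4 (Independent models)** *The $w_j$ are linearly independent, and $\theta^0_c-\theta^0_k\notin\operatorname{span}(w_1,\dots,w_r)$ for $c\ne k$.*

**Example 2: One-versus-rest retraining.** Let $X$ be bounded and let $\ell$ be a nonnegative convex binary loss, such as the smooth hinge or logistic loss. Let $l_c$ be the risk of class $c$ against the rest. The SearchFair surrogates for the two directions of constraint $j$ are

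$$\tilde f_{j,\pm}(u)=\mathbb E_{P_j}\ell(u\cdot X,\pm1)+\mathbb E_{Q_j}\ell(u\cdot X,\mp1).$$

For $\beta>0$, set

$$\theta_c(\lambda)=\arg\min_u\ (1-\|\lambda\|)\,l_c(u)+\sum_j\big(\lambda_{cj}^+\tilde f_{j,+}(u)+\lambda_{cj}^-\tilde f_{j,-}(u)\big)+\beta|u|^2 .$$

The objective is jointly continuous, and its minimizers are unique and uniformly bounded. Hence $\theta(\lambda)$ is continuous. When $\|\lambda\|=1$, the objective depends only on $\lambda_c$, so Assumption 2 holds.

### 4.4 Algorithm

Our algorithm is for averaging with one constraint, as in [12], and any number of classes. Write $w=w_1$ and

$$\theta^z_c=\theta_c^0+z_cw,\qquad z\in\mathbb R^q.$$

Up to a positive factor and a common shift of the rows, these are the models (2) with $\|\lambda\|<1$.

For $w\neq0$, every boundary model has the two nonempty cells $\{w\cdot x>0\}$ and $\{w\cdot x<0\}$. Assumption 3 therefore says that $a=\mu\{w\cdot x>0\}$ is nonzero. Replacing $w$ by $-w$ if necessary, we take $a>0$.

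As in [12], write $f(\theta^z)=\frac1K\sum_i\varphi_i(z)$, where $\varphi_i(z)\in\mathbb R^q$ is $K$ times the contribution of client $i$'s population to the gap.

> **Algorithm 1** Multiclass averaging by gossip
>
> **Input:** $\theta^0$, $w$, step size $1/L$, integers $T$ and $t_{\rm gossip}$. Each client sets $z_i^{(0)}=0$.
>
> **for** $t=0,\dots,T-1$, in parallel for each client $i$:
> 1. Compute $y_i=z_i^{(t)}-\varphi_i(z_i^{(t)})/L$.
> 2. Run $t_{\rm gossip}$ gossip rounds on $(y_1,\dots,y_K)$ to obtain $z_i^{(t+1)}$.
>
> **Output:** each client's model at a common index, drawn in advance uniformly from $\{0,\dots,T-1\}$.

## 5 THEORETICAL ANALYSIS

We first prove that a fair model exists, then study its accuracy and the cost of finding it. The lemmas are proved in the appendix.

### 5.1 Existence of a fair model

The gap can jump when two rows of $\theta$ coincide, so we smooth it. For an $m$-class model, multiplicities $n\in[1,2]^m$ and a temperature $\tau>0$, define

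$$F_c^{n,\tau}(\theta)=\int\frac{n_c\,e^{\theta_c\cdot x/\tau}}{\sum_k n_k\,e^{\theta_k\cdot x/\tau}}\,d\mu(x).$$

This is continuous in $(n,\theta)$. Since $\mu$ has total mass zero, $F^{n,\tau}(\theta)\in Z_m$.

**Lemma 5.1 (Limits of roots)** *Under Assumption 1, let $\theta^{(t)}\to\theta$ be $m$-class models. Suppose that $F^{n_t,\tau_t}(\theta^{(t)})\to0$ for some $n_t\in[1,2]^m$ and $\tau_t\to0$. Then $\theta$ is fair. The same conclusion holds if $f(\theta^{(t)})\to0$.*

**Theorem 5.2 (Fairness root for all $q$ and $r$)** *Let $q\ge2$ and $r\ge1$. Under Assumptions 1 and 2, there is $\lambda\in B_q$ such that $\theta(\lambda)$ is fair.*

*Under Assumption 3, this root has $\|\lambda\|<1$. For the averaging family under Assumptions 3 and 4, its prediction is almost surely deterministic.*

**Proof:** Suppose that no $\theta(\lambda)$ with $\lambda\in B_q$ is fair.

*Step 1: one temperature works for all numbers of classes.* For $2\le m\le q$ and $\lambda\in\partial B_m$, consider the $m$-class model

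$$\vartheta^m(\lambda)=(\vartheta(\lambda_1),\dots,\vartheta(\lambda_m)).$$

It is not fair. Otherwise, repeating rows would give a point of $\partial B_q$ whose model is fair, by (1) and Assumption 2.

Write $\mathbf 1=(1,\dots,1)$. We claim that some $\tau>0$ satisfies both of the following:

- **(a)** $F^{n,\tau}(\vartheta^m(\lambda))\ne0$ for all $2\le m\le q$, $n\in[1,2]^m$ and $\lambda\in\partial B_m$;
- **(b)** $F^{\mathbf 1,\tau}(\theta(\lambda))\ne0$ for all $\lambda\in B_q$.

If not, there are zeros along a sequence $\tau_t\to0$. Pass to a subsequence on which they violate the same condition, with the same $m$, and on which $\lambda$ converges. Lemma 5.1 then gives a fair model $\vartheta^m(\lambda)$ or $\theta(\lambda)$. Both have been excluded.

Fix such a $\tau$ and define

$$G_m^n=F^{n,\tau}\circ\vartheta^m:\ \partial B_m\to Z_m\setminus\{0\}.$$

By (a), moving $n$ along a segment in $[1,2]^m$ is a homotopy that avoids zero. Hence $d_m=\deg_2G_m^n$ **does not depend on $n$**.

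*Step 2: two classes.* Let $\sigma$ swap the last two rows. The map $G_m^{\mathbf 1}$ commutes with $\sigma$. For $m=2$, the swap acts on $Z_2$ as $-\mathrm{id}$, so Lemma 3.1 gives $d_2=1$.

*Step 3: merging two classes.* Let $3\le m\le q$. The fixed points of $\sigma$ in $\partial B_m$ are those with $\lambda_{m-1}=\lambda_m$. The map $\iota$ that repeats the last row is a homeomorphism from $\partial B_{m-1}$ onto this fixed set. On the target side, the map $\pi$ that adds the last two rows is a linear isomorphism from $Z_m^\sigma$ onto $Z_{m-1}$.

Two equal exponentials, each of multiplicity one, add up to one exponential of multiplicity two. Therefore

$$\pi\circ G_m^{\mathbf 1}\circ\iota=G_{m-1}^{(1,\dots,1,2)}. \tag{3}$$

By Lemma 3.1, the left side of (3) has degree $d_m$. By Step 1, the right side has degree $d_{m-1}$. Thus

$$d_q=d_{q-1}=\dots=d_2=1.$$

*Step 4: conclusion.* By (b) and Assumption 2, the map $\lambda\mapsto F^{\mathbf 1,\tau}(\theta(\lambda))$ extends $G_q^{\mathbf 1}$ to $B_q$ without zeros. So $d_q=0$, a contradiction.

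Assumption 3 excludes roots on the boundary. At an interior root of (2), Assumption 4 makes the rows pairwise distinct, so ties have probability zero by Assumption 1. ∎

Identity (3) is the step that goes beyond permutation symmetry. For a general equivariant map, a merged pair of classes need not be interchangeable with a single class, and the induction stops. Here the two differ only by a multiplicity, which Step 1 removes.

The theorem has a purely geometric form. For a vertex $p$ of a polytope in $\mathbb R^d$, its normal cone is the set of $x\in\mathbb R^d$ such that $p$ maximizes $u\mapsto u\cdot x$ on the polytope.

**Corollary 5.3 (Balanced normal fans)** *Let $\nu_0,\dots,\nu_r$ be probability measures on $\mathbb R^d$ that vanish on hyperplanes through the origin. Call a polytope balanced if each vertex normal cone has the same mass under all the $\nu_j$. Let $U$ be an $r$-dimensional subspace, and let $\Pi\subset U^\perp$ be a polytope with $q\ge2$ vertices. Then at least one of the following exists:*

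1. *a balanced polytope with $q$ vertices whose orthogonal projection to $U^\perp$ is $\Pi$;*
2. *a balanced polytope in $U$ with between $2$ and $q$ vertices.*

**Proof:** Apply Theorem 5.2 to (2), with the constraints $(\nu_j,\nu_0)$, a basis $w_1,\dots,w_r$ of $U$, and the vertices of $\Pi$ as the rows of $\theta^0$. At an interior root, the points $\theta_c(\lambda)/(1-\|\lambda\|)$ project to the distinct vertices of $\Pi$. Each is therefore a vertex of their convex hull, and we get case 1. At a boundary root, the rows lie in $U$ and are not all equal, and we get case 2. ∎

### 5.2 Scope of the guarantee

For averaging, the next lemma shows that roots on the boundary are exceptional, even when the corrections have no relation to the groups.

**Lemma 5.4 (The bracket is generic)** *Fix linearly independent $w_1,\dots,w_r$. Let $\mathcal M$ be the space of bounded $\mathbb R^r$-valued densities on the unit ball of $\mathbb R^d$ with integral zero, under the $L^\infty$ norm. The $\mu\in\mathcal M$ for which (2) satisfies Assumption 3 form an open dense set.*

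The count of one correction per constraint cannot be improved.

**Lemma 5.5 (One more constraint is too many)** *For any base model and $r$ corrections satisfying Assumption 4, there are $r+1$ constraints satisfying Assumption 1 with the following property. Every model in (2) predicts disjoint sets of classes under $P_j$ and $Q_j$ for some $j$.*

Theorem 5.2 also gives a finite-sample guarantee under Assumptions 1, 3 and 4. Each cell of (2) is an intersection of $q-1$ halfspaces, and each normal ranges over a fixed space of dimension $r+1$. The cells of a given class thus have VC dimension $O(rq\log q)$.

Draw $N$ fresh samples from each $P_j$ and $Q_j$. Choose an interior $\lambda$ that minimizes the largest absolute empirical gap, breaking ties between classes by index. Comparing it with the exact root, uniform convergence shows that with probability $1-\delta$ every entry of its true gap is

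$$O\Big(\sqrt{\big(rq\log q+\log(1/\delta)\big)/N}\Big).$$

This bound involves neither $d$ nor the error of the corrections.

### 5.3 Accuracy of averaging

Let $\eta_c(x)=\Pr(Y=c\mid X=x)$ and $\rho=d\mu/dP$, so that $\mathbb E\rho=0$. Put

$$\kappa=\min_{|u|=1}\mathbb E\,(u\cdot\rho(X))^+ .$$

This is positive exactly when the measures $P_j-Q_j$ are linearly independent. For $r=1$ it is the total variation distance between the two groups.

Write $g_c(x)=\theta_c^0\cdot x$ and $v_j(x)=w_j\cdot x$. For any $\alpha>0$ and any $r\times r$ matrix $A$, define

$$\varepsilon_g=\mathbb E\operatorname{osc}(\alpha g-\eta),\qquad \varepsilon_v=\mathbb E\,|Av-\rho| .$$

The learner does not need to know $\alpha$ or $A$. Let $\mathrm{acc}^*$ be the supremum of the accuracy over all fair classifiers of $X$, including nonlinear and randomized ones.

**Theorem 5.6 (Accuracy of every fair average)** *Under Assumption 1, suppose that $\varepsilon_v<\kappa$. Then (2) satisfies Assumption 3, and every fair model in (2) has accuracy at least*

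$$\mathrm{acc}^*-\frac{\kappa\,\varepsilon_g+\varepsilon_v}{\kappa-\varepsilon_v}.$$

**Proof:** We use a Lagrangian comparison, as in [16, 17]. The matrix $A$ is invertible, since a unit vector with $u^TA=0$ would give $2\kappa\le\mathbb E|u\cdot\rho|\le\varepsilon_v$.

Let $H$ be the prediction of a fair model $\theta(\lambda)$. Up to a positive factor, its scores are $s\alpha g_c+\Lambda_c\cdot Av$ for some $\Lambda_c\in\mathbb R^r$. Here $s=1$ if $\|\lambda\|<1$, and $s=0$ otherwise. Let $D=\max_{c,k}|\Lambda_c-\Lambda_k|$.

Fairness gives $\mathbb E[\Lambda_H\cdot\rho]=\sum_c\Lambda_c\cdot f_c=0$. Since $H$ maximizes the scores pointwise, every classifier $H'$ satisfies

$$s\,\mathrm{acc}(H)\ \ge\ s\,\mathrm{acc}(H')+\mathbb E[\Lambda_{H'}\cdot\rho]-s\varepsilon_g-D\varepsilon_v. \tag{4}$$

Choose $c,k$ attaining $D$. Let $H'$ predict $c$ when $(\Lambda_c-\Lambda_k)\cdot\rho>0$, and $k$ otherwise. Then

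$$\mathbb E[\Lambda_{H'}\cdot\rho]=\mathbb E\big((\Lambda_c-\Lambda_k)\cdot\rho\big)^+\ge D\kappa,$$

so (4) gives $D(\kappa-\varepsilon_v)\le s(1+\varepsilon_g)$. On the boundary we have $s=0$ and $D>0$, which is impossible. This proves Assumption 3, and also $D\le(1+\varepsilon_g)/(\kappa-\varepsilon_v)$.

Now let $H'$ in (4) be any fair classifier. Then $\mathbb E[\Lambda_{H'}\cdot\rho]=0$, and hence

$$\mathrm{acc}^*-\mathrm{acc}(H)\le\varepsilon_g+D\varepsilon_v\le\frac{\kappa\varepsilon_g+\varepsilon_v}{\kappa-\varepsilon_v}.\qquad∎$$

### 5.4 Cost of the algorithm

We return to $r=1$ and $a>0$, with no further condition on the quality of $w$. Put $\gamma(x)=g(x)/v(x)\in\mathbb R^q$, which is defined almost everywhere. Choose $b>0$ large enough that

$$(P_1+Q_1)\{\operatorname{osc}(\gamma)>b\}\le a/2 .$$

**Theorem 5.7 (Practical ε-fairness guarantee)** *Under Assumptions 1, 3 and 4, there is a function $\Psi$ on $\mathbb R^q$ with*

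$$\nabla\Psi(z)=f(\theta^z),\qquad\Psi(0)=0,\qquad\Psi(z)\ge\tfrac a2\operatorname{osc}(z)-2b .$$

*Suppose also that each $\varphi_i$ is $L$-Lipschitz with $|\varphi_i|\le M$. For $\varepsilon>0$, choose*

$$T\ge\frac{8Lb}{\varepsilon^2},\qquad \omega^{t_{\rm gossip}}\le\min\Big(\frac12,\ \frac{\varepsilon}{8M\sqrt K}\Big).$$

*Then the outputs of Algorithm 1 satisfy $\mathbb E\max_i|f(\theta^{z_i})|\le\varepsilon$, where the expectation is over the output index.*

The Lipschitz condition holds if the differences $\gamma_c-\gamma_k$ have bounded densities in each group at each client.

**Proof:** *The potential.* The model $\theta^z$ predicts $\arg\max_c(\gamma_c+z_c)$ where $v>0$, and $\arg\min_c(\gamma_c+z_c)$ where $v<0$. Define $\Psi(z)=\int\psi(x,z)\,d\mu(x)$, with

$$\psi(x,z)=\begin{cases}\max_c(\gamma_c+z_c)-\max_c\gamma_c&\text{if }v(x)>0,\\ \min_c(\gamma_c+z_c)-\min_c\gamma_c&\text{if }v(x)<0.\end{cases}$$

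The function $\psi(x,\cdot)$ is $1$-Lipschitz and vanishes at $0$. For fixed $z$, the prediction is unique for almost every $x$. At such $x$, the gradient $\nabla_z\psi$ is the indicator vector of the predicted class. Dominated convergence gives $\nabla\Psi(z)=f(\theta^z)$.

Let $\psi_0(x,z)$ equal $\max_cz_c$ where $v>0$ and $\min_cz_c$ where $v<0$. Then

$$\int\psi_0\,d\mu=a\operatorname{osc}(z),\qquad|\psi-\psi_0|\le\min(\operatorname{osc}(z),\operatorname{osc}(\gamma)).$$

Split the integral according to whether $\operatorname{osc}(\gamma)\le b$. This gives $\Psi(z)\ge a\operatorname{osc}(z)-2b-\frac a2\operatorname{osc}(z)$, as claimed.

*Disagreement between clients.* Let $\bar z_t$ be the mean iterate, and let $e_t=(\sum_i|z_i^{(t)}-\bar z_t|^2)^{1/2}$. Then $e_0=0$ and

$$e_{t+1}\le\omega^{t_{\rm gossip}}\big(e_t+M\sqrt K/L\big).$$

By induction, $e_t\le\varepsilon/(4L)$ for all $t$.

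*Descent.* Gossip preserves the mean, so $\bar z_{t+1}=\bar z_t-u_t/L$ with $u_t=\frac1K\sum_i\varphi_i(z_i^{(t)})$. The bound on $e_t$ gives $|u_t-\nabla\Psi(\bar z_t)|\le\varepsilon/4$. Since $\nabla\Psi$ is $L$-Lipschitz,

$$\Psi(\bar z_{t+1})\le\Psi(\bar z_t)-\frac{\nabla\Psi(\bar z_t)\cdot u_t}{L}+\frac{|u_t|^2}{2L}\le\Psi(\bar z_t)-\frac{|\nabla\Psi(\bar z_t)|^2-\varepsilon^2/16}{2L}.$$

Summing over $t$ and using $\Psi\ge-2b$, we obtain

$$\frac1T\sum_{t<T}|\nabla\Psi(\bar z_t)|^2\le\frac{4Lb}{T}+\frac{\varepsilon^2}{16}\le\frac{9\varepsilon^2}{16}.$$

The average of $|\nabla\Psi(\bar z_t)|$ is therefore at most $3\varepsilon/4$. The gap of each client's model differs from $\nabla\Psi(\bar z_t)$ by at most $Le_t\le\varepsilon/4$. ∎

In [12, Section 7.2], clients that read different signs can continue the bisection in different intervals. Algorithm 1 has no such branch, and its disagreement stays bounded throughout the run.

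## 6 LIMITATIONS AND EXTENSIONS

### 6.1 Computation

For $r\ge2$, Theorem 5.2 proves existence and gives no efficient algorithm. The potential relies on dividing by a single correction score. The convex programs of [16, 17] remain easier to solve, at the price of a fairness guarantee that depends on the group predictor. We have not run experiments.

### 6.2 Accuracy

When $\varepsilon_v\ge\kappa$, we have no accuracy bound, and a fair average may leave some classes unused. When Assumption 3 fails, the root may give no weight to the base model. For one-versus-rest retraining we prove only existence.

### 6.3 Fairness notions

The induction uses the fact that every constraint applies to all classes and has target zero. It does not cover prescribed class quotas, because merging two classes changes their quota.

## 7 CONCLUSION

The averaging shortcut of D-SearchFair extends to every number of classes and constraints. One arbitrary correction model per constraint is enough for exact fairness, because merging two classes preserves the parity of the degree. With good estimates, the resulting classifier is also nearly optimal. With one constraint, clients can approach exact fairness by gossip without retraining.

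## REFERENCES

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford and H. Wallach. "A reductions approach to fair classification". *ICML*, 2018.

[2] W. Alghamdi et al. "Beyond Adult and COMPAS: Fairness in multi-class prediction". arXiv:2206.07801.

[3] F. Aurenhammer, F. Hoffmann and B. Aronov. "Minkowski-type theorems and least-squares clustering". *Algorithmica* 20, 1998.

[4] S. Avvakumov, R. Karasev and A. Skopenkov. "Stronger counterexamples to the topological Tverberg conjecture". arXiv:1908.08731.

[5] P. Blagojević and G. Ziegler. "Convex equipartitions via equivariant obstruction theory". arXiv:1202.5504.

[6] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. "Randomized gossip algorithms". *IEEE Transactions on Information Theory* 52, 2006.

[7] C. Denis, R. Elie, M. Hebiri and F. Hu. "Fairness guarantee in multi-class classification". arXiv:2109.13642.

[8] T. tom Dieck. *Transformation Groups*. De Gruyter, 1987.

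[9] C. Jo, J. Sohn and K. Lee. "Breaking fair binary classification with optimal flipping attacks". arXiv:2204.05472.

[10] R. Karasev, A. Hubard and B. Aronov. "Convex equipartitions: the spicy chicken theorem". *Geometriae Dedicata* 170, 2014.

[11] A. Koloskova et al. "A unified theory of decentralized SGD with changing topology and local updates". *ICML*, 2020.

[12] I. Labiad. *Fully decentralized learning under fairness and heterogeneity constraints*. Research internship report, École Polytechnique and Inria, 2023.

[13] M. Lohaus, M. Perrot and U. von Luxburg. "Too relaxed to be fair". *ICML*, 2020.

[14] P. Soberón. "Balanced convex partitions of measures in $\mathbb R^d$". *Mathematika* 58, 2012.

[15] R. Xian, L. Yin and H. Zhao. "Fair and optimal classification via post-processing". arXiv:2211.01528.

[16] R. Xian and H. Zhao. "A unified post-processing framework for group fairness in classification". arXiv:2405.04025.

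[17] L. Zhang, Y. Li, X. Feng, J. Zhang, F. Yu and C. Chen. "Demystifying the optimal fair classifier in multi-class classification". arXiv:2606.00656.

## APPENDIX

### Proof of lemmas

**Proof of Lemma 3.1** Choose a basis of eigenvectors of $\sigma$. By radial projection, we may take $\Sigma$ to be the boundary of the cross-polytope on this basis and regard $G$ as a self-map of $\Sigma$. The involution permutes the faces. No face contains two opposite vertices, so a face mapped to itself lies in $Z^\sigma$.

By equivariant cellular approximation [8, Chapter II], we may assume that $G$ is cellular. The approximating homotopy is equivariant, so it also preserves the degree of the restriction to $\Sigma\cap Z^\sigma$.

By the Hopf trace formula modulo two, $1+\deg_2G$ is the sum of the diagonal entries of the cellular chain maps. Two faces exchanged by $\sigma$ contribute equal entries, which cancel. The remaining entries are those of the restriction to $\Sigma\cap Z^\sigma$. Their sum is $0$ if that sphere is empty, and is one plus the degree of the restriction otherwise. ∎

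**Proof of Lemma 5.1** Fix a block $C$ of $\theta$. Almost every $x$ lies in a cell of $\theta$, where the winning block has a positive margin over all other classes. At least half of this margin persists for $\theta^{(t)}$ when $t$ is large.

The multiplicities lie in $[1,2]$ and $\tau_t\to0$. Hence the total softmax weight of $C$ tends to $\mathbb I_{x\in R_C}$ for almost every $x$. By dominated convergence,

$$\mu(R_C)=\lim_t\sum_{c\in C}F_c^{n_t,\tau_t}(\theta^{(t)})=0 .$$

So $\theta$ is fair by (1). The probability that $H_{\theta^{(t)}}(x)\in C$ has the same pointwise limit, which proves the second statement. ∎

**Proof of Lemma 5.4** *Openness.* Suppose that $\mu_t\to\mu$ and that $\theta(\lambda_t)$ is fair for $\mu_t$, with $\lambda_t\in\partial B_q$. The gaps of these models under $\mu$ tend to zero. By compactness and Lemma 5.1, some boundary model is fair for $\mu$. Thus Assumption 3 fails on a closed set.

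*Density.* Let $U_m\subset\partial B_m$ be the relatively open set where the rows are distinct vertices of their convex hull. Suppose that Assumption 3 fails at $\lambda$, and delete the repeated and non-extreme rows of $\lambda$. This preserves the column maxima and minima. It also preserves the nonempty cells up to null sets. We obtain a point of some $U_m$, with $2\le m\le q$, whose model $\vartheta^m$ is fair.

The map $x\mapsto(w_j\cdot x)_j$ is onto $\mathbb R^r$. At any point of $U_m$, every cell is therefore a nonempty open cone. So this point has a compact neighbourhood $\mathcal N\subset U_m$, together with balls $O_1,\dots,O_m$ inside the unit ball, such that $O_c$ lies in the $c$-th cell throughout $\mathcal N$. Countably many such neighbourhoods cover all the $U_m$.

Fix $\mathcal N$ and $\mu$. The map $f\circ\vartheta^m:\mathcal N\to Z_m$ is Lipschitz, because the density is bounded and the row differences stay away from zero. The sphere $\partial B_m$ is a finite union of polytopes of dimension at most $\dim Z_m-1$. Hence the image of $\mathcal N$ has measure zero in $Z_m$.

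Choose an arbitrarily small $z\in Z_m$ outside this image, and subtract

$$\sum_c z_c\,\frac{\mathbb I_{O_c}}{\operatorname{vol}(O_c)}$$

from the density of $\mu$. The result lies in $\mathcal M$. Its gap map on $\mathcal N$ is $f\circ\vartheta^m-z$, which has no zero.

The measures with no root in $\mathcal N$ are therefore dense. They also form an open set, since $\mathcal N$ is compact. Baire's theorem, applied to the countably many neighbourhoods, finishes the proof. ∎

**Proof of Lemma 5.5** Put $x_j=w_j$ for $j\le r$, and $x_{r+1}=\theta_1^0-\theta_2^0$. Suppose that some $\theta=\theta(\lambda)$ gives all classes equal scores at every $x_j$.

The vector $\theta_1-\theta_2$ lies in the span of the $x_j$ and is orthogonal to that span, so it is zero. Assumption 4 then forces $\|\lambda\|=1$. All row differences now lie in the span of the $w_j$, so they vanish for the same reason. By independence of the $w_j$, all rows of $\lambda$ are equal. This contradicts $\lambda\in\partial B_q$.

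By compactness there is $\delta>0$ such that, for every $\lambda$, the scores at some $x_j$ have oscillation at least $\delta$. Let $P_j$ and $Q_j$ be uniform on balls around $x_j$ and $-x_j$. Choose the radius so small that, for all $\lambda$, every score differs by less than $\delta/4$ from its value at the center.

Fix $\lambda$ and such a $j$. A class predicted under $P_j$ has a score at $x_j$ less than $\delta/2$ below the maximum. A class predicted under $Q_j$ has a score at $x_j$ less than $\delta/2$ above the minimum. No class satisfies both conditions. ∎
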